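\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\title{Classifying quantum conditional R\'enyi entropies\\ on faithful states and their complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
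How uncertain is one quantum system to an observer who holds another? Gour, Wilde, Brandsen, and Geng proposed that any answer should be additive and should not decrease under conditionally mixing channels. The functions that satisfy these two postulates have so far been classified only for classical systems. Here we treat quantum conditional entropies that average over classical side information by an exponential mean with exponent $t\neq0$, as the standard conditional R\'enyi entropies do. For $t>0$ we prove that, on faithful (full-rank) states, they are exactly the pointwise limits of an explicit family, constructed by interpolating norms on permutation-invariant observables. No continuity is assumed. For $t<0$, the same family describes them on the states whose complementary marginal is faithful. For either sign, this determines the continuous ones on all states. The main step is an achievability theorem: the family gives the exact entropy cost of converting many copies of one faithful state into a state dominated, up to a subexponential factor, by many copies of another. The case $t=0$ remains open in general.
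\end{abstract}

\section{Introduction}

An observer who shares an entangled state with a distant party can know more about the whole than about either part. Conditional entropy records this by becoming negative. Gour, Wilde, Brandsen, and Geng~\cite{GWBG} showed that the effect does not depend on a choice of formula. They required only additivity on independent systems and monotonicity under channels that neither inform the observer nor purify the observed system. Every function with these properties is negative on a maximally entangled state.

Such postulates invite the question that R\'enyi asked about ordinary entropy~\cite{Renyi}: which functions satisfy them? Without side information, the answer is the mixtures of R\'enyi entropies~\cite{MPST,GT}. With classical side information, Rubboli, Haapasalo, and Tomamichel~\cite{RHT} found an infinite-dimensional family. Its building blocks, apart from limiting cases, average over the side information by an exponential mean.

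For quantum side information there are many examples and no classification. The authors of~\cite{GWBG} asked whether every conditional entropy comes from a divergence. Rubboli, Goodarzi, and Tomamichel~\cite{RGT} found a three-parameter family that goes beyond the usual divergence constructions, and its exact parameter range is known~\cite{GBT}. These results do not say what else exists. For divergences themselves, Roy~\cite{Roy} recently classified the additive quantum R\'enyi divergences on faithful states by complex interpolation on circles; he also reports an overlapping preprint by Zeng. That result concerns channels which take one pair of states to another. Conditional entropy involves a further exact constraint, namely that no information flows to the observer.

\subsection{Summary of results}

We classify, on faithful states, the quantum conditional entropies that obey the exponential averaging rule with a positive exponent (Theorem~\ref{thm:main}). They are the limits of what we call interpolation entropies. Each of these is specified by a finite expression and is approximated to accuracy $O(\log n/n)$ by a formula involving matrices of size polynomial in $n$. As in~\cite{Roy}, one ingredient is interpolation on a circle. Here it is applied to norms on observables, and it alternates with operations that pass from the joint system to the observer's system and back.

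Negative exponents follow by purification, on the complements of faithful states (Corollary~\ref{cor:neg}). A continuous conditional entropy with any nonzero exponent is thereby determined on all states.

Both results rest on Theorem~\ref{thm:rate}, which shows that the interpolation entropies form a complete set of second laws for a large-sample conversion problem between faithful states. The channels we construct are exactly trace preserving and exactly non-signaling. We regard a permutation-invariant channel as a polynomial, construct that polynomial by H\"ormander's $\bar\partial$ method~\cite{Hormander,HW}, and obtain complete positivity from a theorem of Catlin and D'Angelo~\cite{CD}. We do not use the classification in~\cite{Roy}.

Two cases are not settled. Entropies that average linearly ($t=0$) are covered only under a stability hypothesis (Corollary~\ref{cor:stable}). We also do not determine the values of a discontinuous entropy outside the sets of states named above.

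\subsection{Notation}

Hilbert spaces are finite dimensional and logarithms are natural. We write $\fL(A)$ for the operators on $A$ and $\bu_A=I_A/|A|$ for the uniform state, or $\bu^{(d)}$ when only the dimension matters. A state is \emph{faithful} if it is positive definite. If $\psi_{ABC}$ is pure, then $\psi_{AB}$ and $\psi_{AC}$ are \emph{complements} of each other. The operator and Hilbert--Schmidt norms of a matrix $z$ are $\|z\|$ and $|z|$. The Choi matrix of a linear map $\mN$ is $\sum_{ij}|i\rangle\langle j|\otimes\mN(|i\rangle\langle j|)$, and $\mN\le_{\rm cp}\mN'$ means that $\mN'-\mN$ is completely positive. Alice holds $A$ and $A'$, and Bob holds $B$ and $B'$.

\section{Conditional uncertainty and the averaging rule}

\subsection{Conditional entropy}

A channel $\mN_{AB\to AB'}$ is \emph{conditionally mixing}~\cite{GWBG} if there is a channel $\mF_{B\to B'}$ with
\[
\tr_A\circ\mN=\mF\circ\tr_A,\qquad \mN(I_A\otimes\cdot)=I_A\otimes\mF(\cdot).
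\]
We write $\rho_{AB}\succ_A\sigma_{A'B'}$ if such a channel takes $\rho$ to $\sigma$ after $A$ and $A'$ are embedded isometrically in a common system.

\begin{definition}[Conditional entropy~\cite{GWBG}]
A conditional entropy is a real function $\bH(\rho)=\bH(A|B)_\rho$ of bipartite states such that
\begin{enumerate}
\item $\rho\succ_A\sigma$ implies $\bH(\rho)\le\bH(\sigma)$;
\item $\bH(\rho\otimes\sigma)=\bH(\rho)+\bH(\sigma)$.
\end{enumerate}
We normalize it by $\bH(\bu_A)=\log|A|$. A conditional entropy \emph{on faithful states} is a function defined on those states and satisfying these conditions there.
\end{definition}

Suppose that one of two states is prepared at random and that Bob is told which. R\'enyi's mean-value postulate then takes the following form.

\begin{definition}[Exponent]
A conditional entropy has exponent $t\in\mathbb R\setminus\{0\}$ if
\begin{equation}\label{eq:rule}
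e^{t\bH(A|BY)_\rho}=p\,e^{t\bH(A|B)_{\rho_0}}+(1-p)\,e^{t\bH(A|B)_{\rho_1}}
\end{equation}
whenever $\rho=p\rho_0\otimes|0\rangle\langle0|_Y+(1-p)\rho_1\otimes|1\rangle\langle1|_Y$, with $0<p<1$ and with $\rho_0,\rho_1$ states of $AB$ in its domain. We then call it a conditional R\'enyi entropy.
\end{definition}

The Petz and sandwiched conditional entropies of order $\alpha\ne1$ obey~\eqref{eq:rule} with $t=1-\alpha$, and their optimized versions obey it with $t=(1-\alpha)/\alpha$~\cite[Proposition~11.1]{RGT}.

\subsection{Conversions and their cost}

It is convenient to allow channels that remove uncertainty, and to charge for the amount removed. Related costs, with and without an error tolerance, are studied in~\cite{JGW}.

\begin{definition}[Conversion]
A conversion of $\rho_{AB}$ into $\sigma_{A'B'}$ of type $(c,K)$ is a pair of channels $\mN_{AB\to A'B'}$ and $\mF_{B\to B'}$ such that
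\begin{equation}\label{eq:conv}
\tr_{A'}\circ\mN=\mF\circ\tr_A,\qquad
\mN(I_A\otimes\cdot)\le_{\rm cp}K\,I_{A'}\otimes\mF(\cdot),\qquad
\mN(\rho)\le c\,\sigma .
\end{equation}
We call $K$ its cost.
\end{definition}

The last condition says that the output is $\sigma$ conditioned on an event of probability $1/c$. Types multiply under composition and under tensor products. Taking the trace in the second condition gives $|A|\le K|A'|$. Discarding $AB$ has cost $|A|$, and preparing $\bu_A$ has cost $1/|A|$. Preparing any $\rho_{AB}$ has cost at most $|A|$, because $\rho_{AB}\le|A|\,I_A\otimes\rho_B$.

The following facts are proved in Appendix~\ref{app:conv}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If there is a conversion of $\rho$ into $\sigma$ of type $(1,1)$, then $\rho\succ_A\sigma$. The converse holds if $\rho$ is faithful.
\item[(b)] A conversion of type $(1,K)$ between faithful states implies $\bH(\rho)\le\bH(\sigma)+\log K$ for every conditional entropy on faithful states.
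\item[(c)] Every conditional entropy on faithful states extends to a conditional entropy on all states.
\item[(d)] If $\bH$ is a conditional entropy on all states, then so is its dual, defined by $\widehat\bH(A|B)_\psi=-\bH(A|C)_\psi$ for pure $\psi_{ABC}$. If $\bH$ has exponent $t$, then $\widehat\bH$ has exponent $-t$.
\end{enumerate}
\end{lemma}

\section{Conditional entropy from interpolation}

\subsection{Symmetric states}

A \emph{symmetric state} is a faithful state $\rho_{AB}$ together with a finite group $G$ that acts unitarily on $A$ and on $B$, so that the joint action fixes $\rho$. The main example is $\rho^{\otimes n}$ with the permutation group $S_n$. Let
\[
\fM=\fL(AB)^G,\qquad \fB=\fL(B)^G
\]
be the algebras of invariant observables. We identify $\fB$ with $I_A\otimes\fB\subseteq\fM$. In the main example $\dim\fM\le(n+1)^{|AB|^2}$.

Each of these algebras has the form $\bigoplus_i\fL(\mathbb C^{n_i})\otimes I_{m_i}$. Let $Z_\fM\in\fL(AB)$ and $Z_\fB\in\fL(B)$ be the central elements equal to $m_i$ on the $i$th block. Then $\tau=\tr[Z^{-1}\,\cdot\,]$ is the trace that gives every minimal projection of the algebra the value one. We put
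\[
\|Y\|_2=\tau(Y^*Y)^{1/2},\qquad \hat\rho=Z_\fM\,\rho,\qquad \gamma=Z_\fM\,(I_A\otimes Z_\fB^{-1}).
\]
The element $\gamma\in\fM$ commutes with $\fB$.

\subsection{Schemes}

By a \emph{norm} we now mean a Hilbert space norm on $\fM$ or $\fB$. By a \emph{gauge} we mean a positive invertible element of one of these algebras. We need two constructions.

The first is complex interpolation~\cite{WM,CCRSW}. Divide the unit circle into finitely many arcs $I_j$ of normalized lengths $|I_j|$, and assign to each a norm $\|\cdot\|_j$ on the same algebra. By the Wiener--Masani theorem, there is a bounded holomorphic family $\Phi(\zeta)$ of linear maps of the algebra, $|\zeta|<1$, with bounded inverses, such that $\|\Phi(\zeta)Y\|_2=\|Y\|_j$ for almost all $\zeta\in I_j$. It is unique up to a constant unitary factor on the left. The \emph{interpolated norm} is $\|\Phi(0)Y\|_2$.

The second construction turns a norm into a gauge. Interpolate the norm with its image under $Y\mapsto Y^*$, using two half circles. This takes the geometric mean of the two quadratic forms, so the resulting norm $\|\cdot\|_{\rm s}$ is invariant under the adjoint. The \emph{center} of the original norm is the unique maximizer of the strictly concave function $\tau(\log y)-\frac12\|y\|_{\rm s}^2$ over $y>0$. Equivalently, it is the positive definite solution of
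\begin{equation}\label{eq:center}
\langle y,Y\rangle_{\rm s}=\tau(y^{-1}Y)\quad\text{for all }Y.
\end{equation}
This is a version of the analytic center of convex optimization.

\begin{definition}[Scheme]
A scheme is a finite expression formed by the rules below. It assigns a gauge or a norm to every symmetric state, and it carries an \emph{index} $(w,k)\in[0,\infty)^2$.
\begin{enumerate}
\item[(R1)] $I$ is a gauge in $\fB$ of index $(0,0)$, and $\hat\rho^{-1}$ is a gauge in $\fM$ of index $(1,0)$.
\item[(R2)] A gauge $y$ in $\fB$ of index $(w,k)$ gives two gauges in $\fM$: $y$, of index $(w,k)$, and $\gamma^{-1}y$, of index $(w,k+1)$.
\item[(R3)] Gauges $y_1,y_2$ in $\fM$ give the norm $\|y_1^{-1/2}Yy_2^{-1/2}\|_2$ on $\fM$. Their indices are averaged.
\item[(R4)] A norm on $\fM$ may be restricted to $\fB$, keeping its index. Any norm may be multiplied by $|A|^\theta$ with $\theta\ge0$, which adds $(0,\theta)$ to its index.
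\item[(R5)] Norms on the same algebra may be interpolated. Their indices are averaged with weights $|I_j|$.
\item[(R6)] The center of a norm is a gauge with the same index.
\end{enumerate}
\end{definition}

\subsection{Interpolation entropies}

Let $q$ be a scheme that produces a norm. Write $\|\cdot\|_{q,n}$ for its value on $(\rho^{\otimes n},S_n)$, and set
\begin{equation}\label{eq:h}
h_q(\rho)=\lim_{n\to\infty}\frac1n\log\|I\|_{q,n}.
\end{equation}
The next statement is proved in Appendix~\ref{app:sound}.

\begin{proposition}\label{prop:sound}
Let $q$ have index $(w,k)$. For faithful $\rho$ the limit~\eqref{eq:h} exists, and the error at stage $n$ is $O(\log n/n)$. The function $h_q$ is additive, and a conversion of type $(c,K)$ between faithful states implies
\begin{equation}\label{eq:mono}
h_q(\rho)\le h_q(\sigma)+w\log c+k\log K.
\end{equation}
If $k=0$, then $h_q=0$. If $k>0$, then $\bH_q=h_q/k$ is a conditional entropy on faithful states. It has exponent $k/w$ when $w>0$. When $w=0$ it equals $\log|A|$, which has every exponent.
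\end{proposition}

We call the functions $\bH_q$ \emph{interpolation entropies}.

For an example, apply (R3) to $\hat\rho^{-1}$ and $\gamma^{-1}$. The index is $(\frac12,\frac12)$, and up to a polynomial factor $\|I\|_{q,n}$ is the trace norm of $(\rho^{\otimes n})^{1/2}(I\otimes Z_\fB^{-1})^{1/2}$. The operator $Z_\fB^{-1}$ has polynomial trace and dominates every permutation-invariant state, so it is a universal state in the sense of~\cite{HT}, up to normalization. Hence $\bH_q$ is the conditional max-entropy of~\cite{KRS}. In general, (R4) passes a norm to Bob, (R6) extracts a gauge from it, and (R2) returns the gauge to the joint system. This cycle can be repeated any number of times.

\section{Main result: Classification of conditional R\'enyi entropies}

Our main theorem says that the construction above is exhaustive. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
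Let $t>0$. A function $\bH$ of faithful bipartite states is a conditional entropy with exponent $t$ if and only if there are interpolation entropies $\bH_j$, with exponents $t_j\to t$, such that
\[
\bH(A|B)_\rho=\lim_{j\to\infty}\bH_j(A|B)_\rho
\]
for every faithful $\rho_{AB}$ in every dimension.
\end{theorem}

\begin{corollary}\label{cor:neg}
Let $\bH$ be a conditional entropy on all states with exponent $t<0$. There are interpolation entropies $\bH_j$, with exponents tending to $-t$, such that
\[
\bH(A|B)_\psi=-\lim_{j\to\infty}\bH_j(A|C)_\psi
\]
for every pure $\psi_{ABC}$ with $\psi_{AC}$ faithful. Conversely, every limit of this form is the restriction of a conditional entropy to these states.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\widehat\bH$, using Lemma~\ref{lem:basic}(d). For the converse, extend $\lim_j\bH_j$ by Lemma~\ref{lem:basic}(c) and take the dual.
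\end{proof}

Faithful states are dense, and a purification can be chosen continuously. So if $\bH$ is continuous in each dimension, these formulas determine it on all states.

The substance of Theorem~\ref{thm:main} is that the interpolation entropies are the only obstructions to a conversion.

\begin{theorem}\label{thm:rate}
Let $\rho_{AB}$ and $\sigma_{A'B'}$ be faithful, and let $r\in\mathbb R$. The following are equivalent.
\begin{enumerate}
\item $\bH_q(\rho)\le\bH_q(\sigma)+r$ for every interpolation entropy $\bH_q$.
\item For every $\eta>0$ there are arbitrarily large $n$ and conversions of $\rho^{\otimes n}$ into $\sigma^{\otimes n}$ of type $(e^{\eta n},e^{(r+\eta)n})$, with $\mN(\rho^{\otimes n})$ faithful.
\end{enumerate}
\end{theorem}

The proof of $1\Rightarrow2$ has three steps. In Appendix~\ref{app:pot} we combine the bounds that all schemes would impose on a channel into two plurisubharmonic functions. Each rule supplies one of their properties. In Appendix~\ref{app:ext} we construct polynomials that follow such a function closely and have prescribed values on a subspace. In Appendix~\ref{app:rate} we use this twice, once for trace preservation and once for non-signaling, and show that a power of the resulting polynomial is a channel.

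The averaging rule can be weakened if we allow mixtures. Call $\bH$ \emph{stable} if, for every faithful $\sigma$,
\[
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\sup\bigl\{\bH(\omega):\ \omega\text{ a faithful state},\ \omega\le e^{\eta n}\sigma^{\otimes n}\bigr\}\le\bH(\sigma).
\]
In words, conditioning on an event whose probability decays subexponentially does not raise the entropy per copy.

\begin{corollary}\label{cor:stable}
On faithful states, every stable conditional entropy is an average, with respect to a probability measure, of functions in the pointwise closure of the interpolation entropies.
\end{corollary}

This is also proved in Appendix~\ref{app:main}.

\section{Conclusion}

Together with R\'enyi's averaging rule at a positive exponent, the postulates of~\cite{GWBG} allow exactly the limits of interpolation entropies on faithful states. Negative exponents are described by the duals, on the complementary states.

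The main remaining case is $t=0$. Removing the factor $e^{\eta n}$ from the conversions, with a correspondingly larger family of entropies, would require prescribing a polynomial on two subspaces that cross. Our smoothing argument handles only nested ones. We also do not know whether schemes of bounded depth suffice, as two circles do for divergences~\cite{Roy}, or whether the limit in~\eqref{eq:h} can always be replaced by a formula involving one copy of the state.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:conv}

(a) Embed $A$ and $A'$ in a system $A''$ with $|A''|>|A|$, and let $\Pi$ project onto $A$. The map $\mathcal D=I_{A''}\otimes\mF(\cdot)-\mN(I_A\otimes\cdot)$ is completely positive, and $\tr_{A''}\circ\mathcal D=(|A''|-|A|)\mF$. Therefore
\[
X\mapsto\mN(\Pi X\Pi)+\frac{\mathcal D\bigl(\tr_{A''}[(I-\Pi)X]\bigr)}{|A''|-|A|}
\]
is conditionally mixing, and it takes $\rho$ to $\sigma$.

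Conversely, let a conditionally mixing channel on $A''B$ take a faithful $\rho_{AB}$ to $\sigma_{A'B'}$. Every state of $AB$ is dominated by a multiple of $\rho$, so its image is supported on $A'B'$. The restricted channel is a conversion of type $(1,1)$.

(b) If $m,m'$ are positive integers with $mK\le m'$, there is a conversion of $\rho\otimes\bu^{(m)}$ into $\sigma\otimes\bu^{(m')}$ of type $(1,1)$, where Alice holds the uniform states. Apply (a) and let $m'/m\downarrow K$.

(c) Form the Grothendieck group of bipartite states under $\otimes$, identifying states that majorize each other. Order it by $[\rho]\le[\sigma]$ if $\rho\otimes\chi\succ_A\sigma\otimes\chi$ for some $\chi$. By (a), each $\chi$ satisfies $1\succ_A\chi\otimes\bu^{(d)}\succ_A\bu^{(d^2)}$ for some $d$, where $1$ is the trivial state. Hence $[\bu^{(2)}]$ is an order unit, and $[\rho]\le[\sigma]$ implies $\rho^{\otimes n}\succ_A\sigma^{\otimes n}\otimes\bu^{(d^2)}$ for all $n$. So $\bH$ defines a positive homomorphism on the subgroup generated by faithful states. A positive real homomorphism on a subgroup containing an order unit extends to one on the whole group~\cite{GH}.

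(d) The dual is well defined by isometric invariance, and it is additive. It is normalized because $\bH=-\log d$ on a maximally entangled state of rank $d$~\cite[Theorem~1]{GWBG}. The state in~\eqref{eq:rule} has a complement of the same form, built from complements of $\rho_0$ and $\rho_1$. This gives the statement on exponents.

For monotonicity, let $\sigma=\mN(\rho)$ with $\mN$ conditionally mixing, and call Alice's output $A'$. Let $W_0:B\to RB'$ be a minimal Stinespring isometry of $\mF$. Then $\mN$ is $W_0$ followed by a channel $\mE_{AR\to A'}$~\cite{ESW}. By minimality, the operators $\tr_{B'}[W_0bW_0^*b']$ span $\fL(R)$, so $\mE(I_A\otimes x)=\tr[x]I_{A'}$ for all $x$. Let $W:AR\to A'E$ be a Stinespring isometry of $\mE$. The last identity says that the entries of $W$, rearranged as a matrix from $A'R$ to $AE$, form an isometry. Its adjoint is a contraction, which means that
\[
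\tr_R[W^*(I_{A'}\otimes\cdot)W]\le_{\rm cp}\tr[\cdot]\,I_A .
\]
Consider the channel from $A'E$ to $A\oplus\mathbb C^{|A'|}$ given by
\[
X\mapsto\tr_R[W^*XW]\oplus\tr[(I-WW^*)X]\,\bu^{(|A'|)} .
\]
It has cost one, with $E$ as the side information that is discarded. If $\psi_{ABC}$ purifies $\rho$, then $WW_0|\psi\rangle$ purifies $\sigma$. The channel, tensored with the identity on $C$, takes the marginal of this vector on $A'EC$ to $\psi_{AC}$. By (a), the complement of $\sigma$ majorizes the complement of $\rho$, as required.\qed

\section{Proof of Proposition~\ref{prop:sound}}\label{app:sound}

Take two symmetric states, distinguished by primes, and put $d=\dim\fM$ and $d'=\dim\fM'$. Let $T$ map $\fM$ to $\fM'$, or $\fB$ to $\fB'$. For a norm scheme $q$, let $\|T\|_q$ be the operator norm of $T$ between the two values of $q$. For a gauge scheme with values $y,y'$ and a positive map $T$, let $\|T\|_y$ be the least $\lambda$ with $T(y)\le\lambda y'$. Then
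\begin{equation}\label{eq:trace}
\|T\|_y\le\tau'\bigl(y'^{-1}T(y)\bigr)\le d'\,\|T\|_y .
\end{equation}

\begin{lemma}\label{lem:transfer}
\begin{enumerate}
\item[(a)] Let $q$ come from $y_1,y_2$ by {\rm(R3)}. Suppose that $T_1=\sum_ja_j(\cdot)a_j^*$, $T_2=\sum_jb_j(\cdot)b_j^*$, and $T=\sum_ja_j(\cdot)b_j^*$ all map $\fM$ to $\fM'$. Then $\|T\|_q^2\le d'\|T_1\|_{y_1}\|T_2\|_{y_2}$.
\item[(b)] Let $q$ interpolate the schemes $q_j$, and let $T(\zeta)$ be a polynomial in $\zeta$. Then $\log\|T(0)\|_q\le\sum_j\int_{I_j}\log\|T(\zeta)\|_{q_j}$, with respect to normalized arc length.
\item[(c)] If $y$ is the center of $q$ and $T$ is positive, then $\|T\|_y\le\sqrt{dd'}\,\|T\|_q$.
\item[(d)] Let $T:\fM\to\fM'$ and $T_0:\fB\to\fB'$ be positive, with $\tr_{A'}T(Y)\le K\,T_0(\tr_AY)$ for $Y\ge0$. Then $\|T\|_{\gamma^{-1}y}\le dd'K\|T_0\|_y$ for every gauge scheme $y$ in $\fB$.
\end{enumerate}
\end{lemma}

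\begin{proof}
(a) If $\|Y\|_q\le1$, then $\left(\begin{smallmatrix}y_1&Y\\Y^*&y_2\end{smallmatrix}\right)\ge0$. Conjugating by $a_j\oplus b_j$ and summing gives
\[
\begin{pmatrix}\|T_1\|_{y_1}\,y_1'&T(Y)\\T(Y)^*&\|T_2\|_{y_2}\,y_2'\end{pmatrix}\ge0 .
\]
Now use $\|X\|_2^2\le d'\|X\|^2$.

(b) The function $\log\|\Phi'(\zeta)T(\zeta)\Phi(\zeta)^{-1}\|$ is subharmonic and bounded above.

(c) The map $T$ preserves adjoints, so by (b) its norm for $\|\cdot\|_{\rm s}$ is at most $\|T\|_q$. By~\eqref{eq:center}, $\|y\|_{\rm s}^2=\tau(I)\le d$, likewise $\|y'\|_{\rm s}^2\le d'$, and $\tau'(y'^{-1}T(y))=\langle y',T(y)\rangle_{\rm s}$. Apply the Cauchy--Schwarz inequality and~\eqref{eq:trace}.

(d) The definition of $\gamma$ gives $\tau_\fM(\gamma Y)=\tau_\fB(\tr_AY)$. The element $\tr_A\gamma^{-1}$ is central in $\fB$. Its value on a minimal projection $e$ of $\fB$ is $\tau_\fM(e)\le d$. Hence
\[
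\tau_{\fM'}\bigl(\gamma'y'^{-1}T(\gamma^{-1}y)\bigr)\le K\,\tau_{\fB'}\bigl(y'^{-1}T_0(y\tr_A\gamma^{-1})\bigr)\le Kdd'\|T_0\|_y .\qedhere
\]
\end{proof}

\paragraph{Monotonicity and additivity.}
Take a conversion of type $(c,K)$ between symmetric states $(\rho,G)$ and $(\sigma,G')$. Let $T$ be the adjoint of $\mN$ followed by the average over $G$. It is unital and completely positive, and it maps each algebra of $\sigma$ into the corresponding algebra of $\rho$. We have $\|T\|_I=1$. By~\eqref{eq:trace}, its norm for the gauge $\hat\rho^{-1}$ is at most $dd'c$. The adjoint of the cost condition in~\eqref{eq:conv} gives the hypothesis of Lemma~\ref{lem:transfer}(d). Induction over the rules, using the lemma and $|A|\le K|A'|$, yields $\|T\|_q\le(dd')^{C}c^wK^k$, where $C$ depends only on $q$. Since $T(I)=I$,
\begin{equation}\label{eq:oneshot}
\|I\|_{q,(\rho,G)}\le(dd')^{C}c^wK^k\,\|I\|_{q,(\sigma,G')}.
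\end{equation}

Every rule commutes with tensor products of symmetric states, taken with the product group. For (R5) this follows from the uniqueness of $\Phi$, and for (R6) from~\eqref{eq:center}.

Put $a_n=\log\|I\|_{q,n}$. Apply~\eqref{eq:oneshot} in both directions to the identity channel and the groups $S_{n+m}$ and $S_n\times S_m$. This gives $|a_{n+m}-a_n-a_m|=O(\log(n+m))$. The de~Bruijn--Erd\H os form of Fekete's lemma shows that $a_n/n$ converges, and repeated doubling of $n$ gives the stated error. Comparing $S_n$ with $S_n\times S_n$ on $\rho^{\otimes n}\otimes\sigma^{\otimes n}$ gives additivity. Applying~\eqref{eq:oneshot} to tensor powers of a conversion gives~\eqref{eq:mono}.

The trivial state has $h_q=0$. The costs of discarding and preparing then give $|h_q|\le k\log|A|$ and $h_q(\bu_A)=k\log|A|$. By Lemma~\ref{lem:basic}(a), $\bH_q$ is a conditional entropy when $k>0$. Finally, $\rho$ and $\bu_A$ can be converted into each other with type $(c,1)$ for some finite $c$, by outputting uniform states. So $h_q=k\log|A|$ when $w=0$.

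\paragraph{The averaging rule.}
Let $w>0$ and let $\rho$ be as in~\eqref{eq:rule}. By~\eqref{eq:oneshot} we may enlarge $S_n$ by the phase flips of the registers $Y_1,\dots,Y_n$. The two algebras then become direct sums, over $0\le j\le n$, of the algebras of $(\rho_0^{\otimes j}\otimes\rho_1^{\otimes(n-j)},S_j\times S_{n-j})$. In the $j$th summand, both $Z_\fM$ and $Z_\fB$ acquire the factor $\binom nj$. So $\gamma$ is unchanged, and $\hat\rho$ is multiplied by $b_j=\binom njp^j(1-p)^{n-j}$.

All rules commute with such direct sums. Multiplying $\hat\rho$ by $b$ multiplies a norm of index $(w,k)$ by $b^w$, and a gauge of that index by $b^{-w}$. Therefore
\[
\|I\|_{q,n}^2=e^{O(\log n)}\sum_j\Bigl(b_j\,e^{[jh_q(\rho_0)+(n-j)h_q(\rho_1)]/w}\Bigr)^{2w}.
\]
A sum of $n+1$ positive terms is within a factor $n+1$ of its largest term. The binomial theorem now gives~\eqref{eq:rule} with $t=k/w$.\qed

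\section{From entropy inequalities to potentials}\label{app:pot}

Recall that a function with values in $[-\infty,\infty)$ is \emph{plurisubharmonic} (psh) if it is upper semicontinuous and satisfies the sub-mean-value inequality on every complex line.

\begin{proposition}\label{prop:pot}
Assume condition~1 of Theorem~\ref{thm:rate}. There are psh functions $U$ on $\fL(ABA'B')$ and $V$ on $\fL(BB')$ that are invariant under the adjoint, increase by $\log|\lambda|$ when the argument is multiplied by $\lambda\neq0$, and have the following properties.
\begin{enumerate}
\item[(P1)] If $\left(\begin{smallmatrix}g_1&z\\z^*&g_2\end{smallmatrix}\right)\ge0$, then $2U(z)\le U(g_1)+U(g_2)$. In particular, $U$ is monotone on positive matrices.
\item[(P2)] $U(s\otimes I_{A'})\ge V(\tr_As)$ for $s\in\fL(ABB')$, with equality if $s\ge0$.
\item[(P3)] $V(x\otimes I_{B'})\ge\log|\tr x|$ for $x\in\fL(B)$, with equality if $x\ge0$.
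\item[(P4)] $U(\rho^T\otimes Y)\le\log\tr[\sigma Y]$ for positive $Y\in\fL(A'B')$.
\item[(P5)] $U(I_A\otimes s)\le r+V(\tr_{A'}s)$ for positive $s\in\fL(BA'B')$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Lambda_z:\fL(AB)\to\fL(A'B')$ be the linear map with Choi matrix $z$. Then $\Lambda_z^{\otimes n}$ maps the algebra $\fM$ of $(\rho^{\otimes n},S_n)$ to that of $(\sigma^{\otimes n},S_n)$. For a norm scheme $q$ on $\fM$, a gauge scheme $y$ in $\fM$, and $g\ge0$, define
\begin{align*}
U_q(z)&=k_qr+\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\|z'-z\|\le\eta}\frac1n\log\|\Lambda_{z'}^{\otimes n}\|_q,\\
U_y(g)&=k_yr+\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\log\|\Lambda_{g+\eta I}^{\otimes n}\|_y .
\end{align*}
Here $k_q$ and $k_y$ are the second entries of the indices. Let $U=\inf_qU_q$. Define $V_q$, $V_y$, and $V$ in the same way, using maps $\fL(B)\to\fL(B')$ and schemes on $\fB$. The factors $d,d'$ in Lemma~\ref{lem:transfer} are polynomial in $n$ and disappear in these limits.

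Let $g_1,z,g_2$ be as in (P1), and let $\|z'-z\|\le\eta$. The block matrix formed from $g_1+\eta I$, $z'$, and $g_2+\eta I$ is still positive. Decomposing it into rank-one terms puts the three associated maps, and their tensor powers, in the form of Lemma~\ref{lem:transfer}(a). Hence
\begin{equation}\label{eq:Ugauge}
2U(z)\le U_{y_1}(g_1)+U_{y_2}(g_2)
\end{equation}
for all gauge schemes $y_1,y_2$. In particular, $U\le U_y$ on positive matrices. By Lemma~\ref{lem:transfer}(c),
\begin{equation}\label{eq:Ucenter}
U_y\le U_q,\quad\text{or}\quad V_y\le V_q,\qquad\text{on positive matrices when $y$ is the center of $q$.}
\end{equation}
These two inequalities give (P1). Taking $y_i=I$ and $g_i=\|z\|I$ in~\eqref{eq:Ugauge} gives $U(z)\le\log(|AB|\,\|z\|)$.

The restriction of $\Lambda_{s\otimes I_{A'}}$ to Bob's operators is $\Lambda_{\tr_As}$, and $\tr_A$ is an open map. So (R4) gives the inequality in (P2). If $s\ge0$ and $y$ is the center of a norm $q$ on $\fB$, then
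\[
U(s\otimes I)\le U_y(s\otimes I)=V_y(\tr_As)\le V_q(\tr_As),
\]
which gives equality.

For (P5), note that $\tr_{A'}\circ\Lambda_{I_A\otimes s}=\Lambda_{\tr_{A'}s}\circ\tr_A$. Lemma~\ref{lem:transfer}(d) gives $U_{\gamma^{-1}y}(I_A\otimes s)\le r+V_y(\tr_{A'}s)$. Now use~\eqref{eq:Ucenter}.

For (P4), we have $\Lambda_{\rho^T\otimes Y}=\tr[\rho\,\cdot\,]Y$. By~\eqref{eq:trace}, the norm of its $n$th tensor power for the gauge $\hat\rho^{-1}$ is at most $d\,\tr[\sigma Y]^n$. Since $\rho$ is faithful, $\rho^T\otimes Y+\eta I\le\rho^T\otimes(Y+\eta\|\rho^{-1}\|I)$, and (P4) follows.

For (P3), we have $\Lambda_{x\otimes I}(I)=\tr[x]I$. Evaluating the operator norm on $I$ gives
\[
V_q(x\otimes I)\ge\log|\tr x|+k_qr+h_q(\sigma)-h_q(\rho)\ge\log|\tr x|.
\]
This is the only use of condition~1. For $x\ge0$, (P2) and the gauge $I$ give $V(x\otimes I)\le U(\bu_A\otimes x\otimes I)\le\log\tr x$.

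It remains to show that $U$ is psh; the argument for $V$ is identical. Each $U_q$ is upper semicontinuous by construction, hence so is $U$. Fix $z_0,z_1$ and a continuous function $\varphi$ on the unit circle with $\varphi(\zeta)>U(z_0+\zeta z_1)$. By compactness, there are a partition into finitely many arcs $I_j$, schemes $q_j$, and $\eta>0$ such that, for all large $n$,
\[
k_{q_j}r+\tfrac1n\log\|\Lambda_{z'+\zeta z_1}^{\otimes n}\|_{q_j}\le\varphi(\zeta)\qquad(\zeta\in I_j,\ \|z'-z_0\|\le\eta).
\]
Let $q$ interpolate the $q_j$. Lemma~\ref{lem:transfer}(b) gives $U(z_0)\le U_q(z_0)\le\int\varphi$. The infimum over $\varphi$ is the sub-mean-value inequality.

Finally, replace $U(z)$ by $\frac12(U(z)+U(z^*))$, and likewise $V$. This preserves all the properties above.
\end{proof}

\section{Polynomials with prescribed growth}\label{app:ext}

Let $\bA$ be the complex affine space of trace-one matrices on $S_1\otimes S_2$, where $|S_1|,|S_2|\ge2$. Write $z=x+i\xi$ with $x,\xi$ Hermitian, and call $z$ \emph{real} if $\xi=0$. Let $L\subset\bA$ be the set of states, and put
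\[
\delta(z)=\min_{g\in L}|z-g|,\qquad\Theta=\log(1+\delta^2).
\]
Then $\delta(z)^2=\delta(x)^2+|\xi|^2$. Let $\bS\subset\bA$ consist of the matrices $s\otimes\bu_{S_2}$. The orthogonal projection onto $\bS$ is $\kappa z=\tr_{S_2}z\otimes\bu_{S_2}$. It maps $L$ onto $L\cap\bS$, so $\delta(\kappa z)\le\delta(z)$.

A function is \emph{symmetric} if $f(z^*)=\overline{f(z)}$. A \emph{weight} is a symmetric, Lipschitz, psh function on $\bA$ that is at most $\log(1+|z|)$ plus a constant. To \emph{smooth} a weight along $\bS$ (or along $\bA$) is to average its translates by real vectors parallel to $\bS$ (or to $\bA$), against a smooth, compactly supported probability density. The result is again a weight.

A symmetric holomorphic polynomial $R$ is \emph{$(N,\eps)$-adapted} to $U$ if $R>0$ on $L$ and there is a symmetric real function $g$ with $\|g\|_{C^2}\le\eps$ such that
\begin{equation}\label{eq:adapted}
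\tfrac1N\log|R|\le U+g+\eps\Theta,\qquad\text{with equality on }L .
\end{equation}
The same definition applies on $\bS$, with $L\cap\bS$ in place of $L$.

\begin{lemma}\label{lem:ext}
There is a constant $C$, depending only on $|S_1|$ and $|S_2|$, with the following property. Let $U$ be a weight that has been smoothed along $\bS$. Let $Q$ be a polynomial on $\bS$ that is $(m,\eps)$-adapted to $U|_\bS$, where $\eps>0$. If $U'$ is a smoothing of $U$ along $\bA$ by a density supported close enough to zero, then for all large $\ell$ the power $Q^\ell$ extends to a polynomial on $\bA$ that is $(m\ell,C\eps)$-adapted to $U'$.
\end{lemma}

\begin{proof}
The letter $C$ denotes constants that depend only on the dimensions. All cutoff functions are smooth and symmetric, with values in $[0,1]$. Fix a cutoff $\chi_0$ that equals one on $\{\delta\le1\}$ and is supported in $\{\delta<2\}$.

We first note an estimate. Let $W$ be a weight whose second derivative $\partial_\xi^2W$ in the real direction $\xi$ is Lipschitz with constant $M|\xi|^2$. Then
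\begin{equation}\label{eq:tangent}
W(x+i\xi)\ge W(x)-\tfrac12\partial_\xi^2W(x)-M|\xi|^3 .
\end{equation}
Indeed, $f(a,b)=W(x+(a+ib)\xi)$ is subharmonic, so $f_{bb}\ge-f_{aa}$ as distributions. Thus $f(0,b)+b^2(\frac12\partial_\xi^2W(x)+M|\xi|^3)$ is convex on $[-1,1]$. It is also even, so its minimum is at zero.

\emph{Step 1: a bound on $\bS$.} As the support of the density shrinks, $U'$ tends to $U$ uniformly, and so do its derivatives in real directions parallel to $\bS$. For these directions, the constant $M$ in~\eqref{eq:tangent} for $U'$ is independent of the density. On the real points of $\bS$ put $e_0=U+g-U'$, where $g$ belongs to $Q$. We may assume $\|e_0\|_{C^2}\le2\eps$. We claim that
\begin{equation}\label{eq:step1}
\tfrac1m\log|Q(z)|\le U'(z)+\chi_0(z)e_0(x)+C\eps\Theta(z)\qquad(z\in\bS).
\end{equation}

The function $\psi=\frac1m\log Q$ is holomorphic near $L\cap\bS$. It equals $U+g$ on $L\cap\bS$, so its real Hessian is within $C\eps$ of that of $U$ on a neighborhood of this set. On a neighborhood independent of the density, we therefore have
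\begin{align*}
\re\psi(x+i\xi)&\le\psi(x)-\tfrac12\partial_\xi^2\psi(x)+\eps|\xi|^2\\
&\le U'(x)+e_0(x)+\eps\delta(x)^2-\tfrac12\partial_\xi^2U'(x)+C\eps|\xi|^2\\
&\le U'(z)+e_0(x)+C\eps\delta(z)^2 .
\end{align*}
The three lines use Taylor's formula, \eqref{eq:adapted}, and~\eqref{eq:tangent}. Outside this neighborhood $\Theta$ is bounded away from zero, so we can arrange that $\sup|U-U'|\le\eps\Theta$ there. Also $|g(z)-\chi_0(z)g(x)|\le C\eps\Theta(z)$, because $g$ is even in $\xi$. So~\eqref{eq:step1} follows there from~\eqref{eq:adapted}. From now on $U'$ is fixed.

\emph{Step 2: a local model.} Choose a symmetric polynomial $\phi_0$ within $\eps$ of $U'$ in $C^2$ on the real points with $\delta\le2$. Put
\[
\phi=\phi_0+(\psi-\phi_0)\circ\kappa,\qquad e=(\phi_0-U')+(U+g-\phi_0)\circ\kappa .
\]
Then $\phi$ is holomorphic near $L$ and equals $\psi$ on $\bS$. The function $e$ is defined on the real points with $\delta\le2$, extends $e_0$, and has $\|e\|_{C^2}\le C\eps$. At real points near $L$ we have $\phi-U'-e=(\psi-U-g)\circ\kappa$. This vanishes on $L$ and is at most $\eps\delta^2$. The computation of Step~1, now in all directions, gives
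\begin{equation}\label{eq:step2}
\re\phi(z)\le U'(z)+e(x)+C\eps\delta(z)^2\qquad\text{near }L .
\end{equation}

Let $\Theta'=\max\{\delta^2,100\log(|z|/3)\}$ for $|z|\le6$, and $\Theta'=100\log(|z|/3)$ otherwise. This function is psh and Lipschitz, is comparable to $\Theta$, and equals $\delta^2$ where $\delta\le2$. Define
\[
\widetilde U(z)=U'(z)+\chi_0(z)e(x)+C\eps\Theta'(z).
\]
The function $|\xi|^2$ is strictly psh and $\delta(x)^2$ is convex, so $\widetilde U$ is psh for large $C$. It is Lipschitz and equals $\phi$ on $L$. By~\eqref{eq:step1} and~\eqref{eq:step2}, after enlarging $C$,
\begin{equation}\label{eq:margin}
\widetilde U\ge\re\phi+\eps\Theta\ \text{ near }L,\qquad
\widetilde U\ge\tfrac1m\log|Q|+\eps\Theta\ \text{ on }\bS .
\end{equation}

\emph{Step 3: cutting off and correcting.} This step follows the method of~\cite{HW}. Let $\chi$ be a cutoff that equals one near $L$ and is supported where the first inequality in~\eqref{eq:margin} holds. Let $\beta$ be a cutoff in the variable $z-\kappa z$ that equals one near zero. If the support of $\beta$ is small enough, then~\eqref{eq:margin} and the Lipschitz property give $c_0>0$ such that
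\[
\re\phi\le\widetilde U-c_0\ \text{ on }\operatorname{supp}\bar\partial\chi,\qquad
\tfrac1m\log|Q\circ\kappa|\le\widetilde U-c_0\ \text{ on }\operatorname{supp}(1-\chi)\cap\operatorname{supp}\beta .
\]
For $N=m\ell$ put
\[
f=\chi\,e^{N\phi}+(1-\chi)\,\beta\,(Q\circ\kappa)^\ell .
\]
Then $f=Q^\ell$ on $\bS$ and $|f|\le e^{N\widetilde U}$. Moreover, with $C_1$ independent of $N$,
\[
|\bar\partial f|\le C_1N\,|z-\kappa z|\,e^{N(\widetilde U-c_0)}.
\]
Where $\beta=1$ locally, this follows from $\bar\partial f=(e^{N\phi(z)}-e^{N\phi(\kappa z)})\bar\partial\chi$ and $|e^a-e^b|\le|a-b|\max\{|e^a|,|e^b|\}$. Elsewhere $|z-\kappa z|$ is bounded below.

H\"ormander's theorem~\cite[Theorem~4.4.2]{Hormander} states that, for any psh $\varphi$, the equation $\bar\partial f_1=\bar\partial f$ has a solution with
\[
\int|f_1|^2e^{-\varphi}(1+|z|^2)^{-2}\le C\int|\bar\partial f|^2e^{-\varphi},
\]
provided that the right side is finite. Let $\nu=\dim\bA$, let $\nu'$ be the codimension of $\bS$, and take
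\[
\varphi=2N\widetilde U+2\nu'\log|z-\kappa z|+(\nu+2)\log(1+|z|^2).
\]
The right side is then $O(N^2e^{-2c_0N})$. The function $R=f-f_1$ is entire, so $f_1$ is smooth. Since $|z-\kappa z|^{-2\nu'}$ is not integrable near any point of $\bS$, $f_1$ vanishes on $\bS$. Thus $R$ extends $Q^\ell$.

On the ball $D$ of radius $1/N$ about $z$, the Bochner--Martinelli formula gives $|f_1(z)|\le C(N^\nu\|f_1\|_{L^2(D)}+N^{-1}\sup_D|\bar\partial f_1|)$. As $\widetilde U$ is Lipschitz,
\begin{equation}\label{eq:f1}
|f_1(z)|\le\bigl(N(2+|z|)\bigr)^{C_2}e^{N(\widetilde U(z)-c_0)},
\end{equation}
with $C_2$ independent of $N$. So $R$ has polynomial growth and is a polynomial. Averaging $R(z)$ with $\overline{R(z^*)}$ makes it symmetric and preserves these properties.

\emph{Step 4: adaptedness.} Let $O$ be a neighborhood of $L$ on which $\chi=1$ and $\widetilde U\le\re\phi+c_0/2$. By~\eqref{eq:f1}, $e^{-N\phi}R\to1$ uniformly on $O$. Hence $R>0$ on $L$, and $\theta_N=\frac1N\log(e^{-N\phi}R)$ tends to zero with its derivatives, locally uniformly on $O$.

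Take a cutoff $\chi_1$ supported in $O$ and equal to one near $L$, and put $g'=\chi_0e+\chi_1\re\theta_N$. Where $\chi_1=1$, \eqref{eq:margin} gives $\frac1N\log|R|\le U'+g'+C\eps\Theta$, with equality on $L$. Elsewhere $\Theta$ is at least a fixed positive multiple of $\log(2+|z|)$, while $\frac1N\log|R|\le\widetilde U+o(1)\log(2+|z|)$. So the same inequality holds there for large $N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

The implication $2\Rightarrow1$ follows from~\eqref{eq:mono} and additivity. We prove the converse.

\subsection{Positive polynomials}

A homogeneous polynomial of degree $n$ on $\fL(S)$ can be written uniquely as $R(z)=\tr[Jz^{\otimes n}]$ with $J$ permutation invariant. Write $R\succeq0$ if $J\ge0$, and $R\gg0$ if $J>0$. Both properties are preserved under products. We have $R(ab^*)=\tr[(b^{\otimes n})^*Ja^{\otimes n}]$, and the matrices $a^{\otimes n}$ span the algebra of permutation-invariant operators. So $R\gg0$ exactly when the coefficient matrix of $R(ab^*)$, as a polynomial in $a$ and $\bar b$, is positive definite.

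We use the following theorem of Catlin and D'Angelo~\cite[Theorem~1 and its proof]{CD}; see also the formulation in~\cite{TT}.
\begin{quote}\itshape
Let $F(a,\bar b)$ and $F'(a,\bar b)$ be Hermitian bihomogeneous polynomials on $\mathbb C^\nu$ that are positive for $a=b\neq0$. Suppose that $|F(a,\bar b)|^2<F(a,\bar a)F(b,\bar b)$ for linearly independent $a,b$, and that $i\partial\bar\partial\log F(a,\bar a)$ is positive definite on $\mathbb P^{\nu-1}$. Then $F^jF'$ has a positive definite coefficient matrix for all large $j$.
\end{quote}
The hypotheses on $F$ hold if its own coefficient matrix is positive definite. This gives a comparison principle.

\begin{lemma}\label{lem:compare}
Let $R_0\gg0$ and $R_1\succeq0$ have the same degree, and let $R_1<R_0$ on all states. There is $C_0$ such that $R_1^\ell\preceq C_0R_0^\ell$ for all large $\ell$.
\end{lemma}

\begin{proof}
The theorem gives $j$ with $R_0^jR_1\preceq R_0^{j+1}$. By induction, $R_0^jR_1^\ell\preceq R_0^{j+\ell}$. Also $R_1^j\preceq C_0R_0^j$ for some $C_0$, because $R_0^j\gg0$.
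\end{proof}

\subsection{Preparing the weights}

Assume condition~1. We may suppose that all four systems have dimension at least two. Otherwise, give each party a uniform qubit in both states; the costs of preparing and discarding these cancel.

Fix a small $\eta>0$. Below, the constants in $O(\eta)$ depend only on $\rho,\sigma,r$, and $\bu$ is the uniform state of the space in question. With $U,V$ from Proposition~\ref{prop:pot}, define on trace-one matrices
\begin{align*}
U_0(z)&=\sup_{\|h\|\le\eta}U\bigl(z+(\eta I+h)\bu\bigr)+\log\frac{|A'B'|}{1+2\eta},\\
V_0(v)&=\sup_{\|h\|\le\eta}V\bigl(v+(\eta I+h)\bu\bigr)+\log\frac{|B'|}{1+2\eta}.
\end{align*}

These are weights. Indeed, by (P2) and (P3), neither $U$ nor $V$ is identically $-\infty$. The supremum of such a psh function over a ball is finite and is convex in the logarithm of the radius. By logarithmic growth, its slope is at most one. Comparing balls with nearby centers shows that $U_0$ and $V_0$ are Lipschitz, and a continuous supremum of psh functions is psh.

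Call a real trace-one matrix $z$ \emph{almost positive} if $z+\eta\bu\ge0$. For such $z$, (P1) shows that the supremum defining $U_0$ is attained at $h=\eta I$. Restricting to $h=I_{AA'}\otimes h_{BB'}$ and using (P2) gives
\begin{equation}\label{eq:w1}
U_0(s\otimes\bu_{A'})\ge V_0(\tr_As),\qquad\text{with equality for almost positive }s.
\end{equation}
Taking $s=\bu_A\otimes v$ shows that, for almost positive $v$, the supremum defining $V_0$ is also attained at $h=\eta I$. By (P3),
\begin{equation}\label{eq:w2}
V_0(x\otimes\bu_{B'})\ge0,\qquad\text{with equality for almost positive }x .
\end{equation}
By (P4), (P5), monotonicity, and the faithfulness of $\rho$ and $\sigma$, all states $Y_{A'B'}$ and $s_{BA'B'}$ satisfy
\begin{equation}\label{eq:w3}
\begin{aligned}
U_0(\rho^T\otimes Y)&\le\log\bigl(|A'B'|\tr[\sigma Y]\bigr)+O(\eta),\\
U_0(\bu_A\otimes s)&\le r+\log(|A'|/|A|)+V_0(\tr_{A'}s).
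\end{aligned}
\end{equation}

Finally, let $|a|=|b|=1$ and $\lambda=\tr[ab^*]>0$. Let $h_1$ be traceless and Hermitian with $h_1+\eta\bu\ge0$. For $\|h\|\le\eta$ the matrix
\[
\begin{pmatrix}aa^*&ab^*\\ba^*&bb^*\end{pmatrix}
+\begin{pmatrix}1&\lambda\\\lambda&1\end{pmatrix}\otimes(h_1+\eta\bu)
+\begin{pmatrix}\eta\bu&\lambda h\bu\\\lambda h^*\bu&\eta\bu\end{pmatrix}
\]
is positive. By (P1), the translate $W=U_0(\cdot+h_1)$ satisfies
\begin{equation}\label{eq:w4}
W(ab^*/\lambda)+\log\lambda\le\tfrac12\bigl(W(aa^*)+W(bb^*)\bigr).
\end{equation}
So does every average of such translates.

\subsection{Imposing the linear constraints}

We smooth three times. All supports are taken so small that the total translation $h_1$ satisfies $h_1+\eta\bu\ge0$, and that the weights change by at most $\eta$ in total. Let $\eps>0$. The letter $C$ again denotes constants that depend only on the dimensions, and we take $\eps$ so small that $C\eps\le\eta/4$ for each of them.

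First average over traceless Hermitian $x\in\fL(B)$, translating $V_0$ by $x\otimes\bu_{B'}$ and $U_0$ by $\bu_A\otimes x\otimes\bu_{A'B'}$. Call the results $V_1$ and $U_1$. By~\eqref{eq:w2}, the constant polynomial $1$ is $(1,\eps)$-adapted to $V_1$ on the subspace $\{x\otimes\bu_{B'}\}$.

Next average over traceless Hermitian $s\in\fL(ABB')$, translating $V_1$ by $\tr_As$ and $U_1$ by $s\otimes\bu_{A'}$. Call the results $V_2$ and $U_2$. This smooths $V_1$ in all real directions. Lemma~\ref{lem:ext}, with $S_1=B$ and $S_2=B'$, gives a polynomial $P$ that is $(m,C\eps)$-adapted to $V_2$ for some $m$ and satisfies $P(x\otimes\bu_{B'})=1$.

By~\eqref{eq:w1}, $U_2(s\otimes\bu_{A'})\ge V_2(\tr_As)$, with equality on states. Hence $P(\tr_As)$ is $(m,C\eps)$-adapted to $U_2$ on $\{s\otimes\bu_{A'}\}$. Apply Lemma~\ref{lem:ext} again, with $S_1=ABB'$ and $S_2=A'$, and replace $P$ by the power that is extended. We obtain $N\ge1/\eta$, a smoothing $U_3$ of $U_2$, and polynomials $R$ and $P$ that are $(N,C\eps)$-adapted to $U_3$ and $V_2$, with $R(s\otimes\bu_{A'})=P(\tr_As)$.

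By~\eqref{eq:adapted}, both degrees are at most $(1+\eta/2)N$. Choose an integer $n$ between $(1+\eta)N$ and $(1+2\eta)N$, and define homogeneous polynomials of degree $n$ by
\[
\widehat R(z)=\Bigl(\frac{\tr z}{|A'B'|}\Bigr)^{n}R\Bigl(\frac z{\tr z}\Bigr),\qquad
\widehat P(v)=\Bigl(\frac{\tr v}{|B'|}\Bigr)^{n}P\Bigl(\frac v{\tr v}\Bigr).
\]
They satisfy the exact identities
\begin{equation}\label{eq:exact}
\widehat R(s\otimes I_{A'})=\widehat P(\tr_As),\qquad\widehat P(x\otimes I_{B'})=(\tr x)^n .
\end{equation}
On states, $\frac1N\log R$ and $\frac1N\log P$ are within $2\eta$ of $U_0$ and $V_0$. So~\eqref{eq:w3} gives, for all states $Y$ and $s$,
\begin{equation}\label{eq:ineq}
\widehat R(\rho^T\otimes Y)<e^{O(\eta)n}\tr[\sigma Y]^n,\qquad
\widehat R(I_A\otimes s)<e^{(r+O(\eta))n}\widehat P(\tr_{A'}s).
\end{equation}

\subsection{Complete positivity}

Let $|a|=|b|=1$, with phases chosen so that $\lambda=\tr[ab^*]\ge0$. We claim that
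\begin{equation}\label{eq:CS}
|\widehat R(ab^*)|^2\le\lambda^{\eta N}\,\widehat R(aa^*)\,\widehat R(bb^*).
\end{equation}
If $\lambda=0$, the left side vanishes because $\deg R<n$. Otherwise put $z=ab^*/\lambda$, and let $g$ belong to $R$ in~\eqref{eq:adapted}. We first show that
\begin{equation}\label{eq:taylor}
g(z)-\tfrac12\bigl(g(aa^*)+g(bb^*)\bigr)\le C\eps\log\tfrac1\lambda,\qquad\Theta(z)\le C\log\tfrac1\lambda .
\end{equation}
For $\lambda\le\frac12$ this follows from $|g|\le C\eps$ and $|z|\le1/\lambda$. For $\lambda>\frac12$, put $x_0=\frac12(aa^*+bb^*)\in L$ and note that $|a-b|^2=2(1-\lambda)$. The points $z$, $aa^*$, and $bb^*$ lie within $C|a-b|$ of $x_0$. The Hermitian part of $z$ lies within $C|a-b|^2$ of $x_0$, because $ab^*+ba^*=2x_0-(a-b)(a-b)^*$. Since $g$ is even in the imaginary directions, Taylor's formula at $x_0$ gives~\eqref{eq:taylor}.

Now use~\eqref{eq:adapted}, \eqref{eq:w4} for $W=U_3$, and~\eqref{eq:taylor}. Since $n\ge(1+\eta)N$ and $\log\lambda\le0$,
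\[
\tfrac1N\log|\lambda^nR(z)|\le(\eta-C\eps)\log\lambda+\tfrac1{2N}\log\bigl(R(aa^*)R(bb^*)\bigr).
\]
This proves~\eqref{eq:CS}.

Thus $F(a,\bar b)=\widehat R(ab^*)$ satisfies the strict Cauchy--Schwarz inequality. Expanding the logarithm of~\eqref{eq:CS} to second order at $b=a$ shows that $i\partial\bar\partial\log F$ is at least a positive multiple of the Fubini--Study form. By the Catlin--D'Angelo theorem, some power of $\widehat R$ is $\gg0$. Replace $\widehat R$ and $\widehat P$ by that power, and $n$ by its degree. Then~\eqref{eq:exact} and~\eqref{eq:ineq} still hold, and $\widehat P\gg0$ by~\eqref{eq:exact}.

For each $\ell$, the matrices of $\widehat R^\ell$ and $\widehat P^\ell$ are positive definite. Regard them as Choi matrices of maps $\mN$ and $\mF$ on $n\ell$ copies. The identities~\eqref{eq:exact} say that $\tr_{A'}\circ\mN=\mF\circ\tr_A$ and that $\mF$ preserves the trace. So both maps are channels, and the output of $\mN$ is faithful. Lemma~\ref{lem:compare}, applied to each inequality in~\eqref{eq:ineq}, gives for large $\ell$
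\[
\mN(\rho^{\otimes n\ell})\le C_0e^{O(\eta)n\ell}\sigma^{\otimes n\ell},\qquad
\mN(I\otimes\cdot)\le_{\rm cp}C_0e^{(r+O(\eta))n\ell}\,I\otimes\mF(\cdot).
\]
Since $C_0$ is independent of $\ell$ and $\eta$ was arbitrary, condition~2 follows.\qed

\section{Proofs of Corollary~\ref{cor:stable} and Theorem~\ref{thm:main}}\label{app:main}

All states in this appendix are faithful. Put $t_q=k/w$ when $w>0$, and $t_q=1$ when $w=0$. Let $\mathcal X$ be the closure of the set of pairs $(\bH_q,t_q)$, with pointwise convergence in the first entry and convergence in $[0,\infty]$ in the second. It is compact, because $|\bH_q|\le\log|A|$.

\subsection{Proof of Corollary~\ref{cor:stable}}

Let $\bH$ be stable, and let $r=\sup_q(\bH_q(\rho)-\bH_q(\sigma))$. Theorem~\ref{thm:rate} and Lemma~\ref{lem:basic}(b) give $n\bH(\rho)\le\bH(\omega)+(r+\eta)n$ for arbitrarily large $n$, with $\omega\le e^{\eta n}\sigma^{\otimes n}$. By stability,
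\begin{equation}\label{eq:sup}
\bH(\rho)-\bH(\sigma)\le\sup_q\bigl(\bH_q(\rho)-\bH_q(\sigma)\bigr).
\end{equation}

Suppose that $\bH$ is not in the closed convex hull of the $\bH_q$. The Hahn--Banach theorem gives finitely many states $\rho_i$ and coefficients $c_i$ with $\sum_ic_i\bH(\rho_i)>\sup_q\sum_ic_i\bH_q(\rho_i)$. By boundedness we may take the $c_i$ rational, and then integral. Collect the terms of each sign into a tensor product. This contradicts~\eqref{eq:sup}.

A point in the closed convex hull of a compact set is the barycenter of a probability measure on that set. Hence $\bH=\int_{\mathcal X}\bH'\,d\mu(\bH',t')$ for some probability measure $\mu$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

The postulates and the averaging rule pass to limits. With Proposition~\ref{prop:sound}, this proves one direction.

Conversely, let $\bH$ have exponent $t>0$. Discarding $Y$ in~\eqref{eq:rule} shows that $e^{t\bH}$ is concave. If $\omega\le c\sigma$, then $\sigma$ is a mixture of $\omega$, with weight $1/(2c)$, and another faithful state. So $\bH(\omega)\le\bH(\sigma)+t^{-1}\log(2c)$, and $\bH$ is stable. Let $\mu$ be the measure just constructed. We test it with erasures, an idea used in~\cite[Section~2.2]{Roy} and attributed there to Haapasalo.

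Put $\Delta=\log|A|-\bH$ and $\Delta'=\log|A|-\bH'$. These functions are additive and non-negative. If $\Delta=0$, then $\bH=\log|A|$ is itself an interpolation entropy. Otherwise fix $\rho_0$ with $\Delta(\rho_0)>0$.

Let $\rho^{[p]}$ be the flagged mixture of $\rho$ and $\bu_{AB}$ with probabilities $p$ and $1-p$. For $(\bH',t')\in\mathcal X$ with $0<t'<\infty$, the averaging rule gives
\[
\Delta'(\rho^{[p]})=-\frac{\log(1-px')}{t'}=\beta'\sum_{j\ge0}\frac{p^{j+1}x'^{\,j}}{j+1},\qquad
x'=1-e^{-t'\Delta'(\rho)},\quad\beta'=\frac{x'}{t'} .
\]
The series also gives the right value at $t'=0$, with $x'=0$ and $\beta'=\Delta'(\rho)$, and at $t'=\infty$, with $x'=\beta'=0$. Define $x$ and $\beta$ in the same way from $(\bH,t)$. Integrating over $\mu$ and comparing powers of $p$ gives $\int\beta'x'^{\,j}d\mu=\beta x^j$. In particular,
\begin{equation}\label{eq:moments}
\int\beta'\,d\mu=\beta,\qquad\int\beta'(x'-x)^2\,d\mu=0 .
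\end{equation}

Let $\mathcal X_0$ be the set where $t'<\infty$ and $\Delta'(\rho_0)>0$. This is exactly where $\beta'>0$ for the state $\rho_0$, and there $\beta'>0$ for every $\rho_0\otimes\rho$ as well. Fix a countable set of states that is dense in each dimension. Apply~\eqref{eq:moments} to $\rho_0$ and to $\rho_0\otimes\rho$, and use additivity. At almost every point of $\mathcal X_0$ we obtain $t'>0$ and
\[
t'\Delta'(\rho)=t\Delta(\rho)\qquad\text{for all $\rho$ in the countable set.}
\]
The first identity in~\eqref{eq:moments}, for $\rho_0$, now reads $\int_{\mathcal X_0}d\mu/t'=1/t$. So one of these points has $\lambda=t'/t\le1$.

Choose $(\bH_{q_j},t_{q_j})$ converging to this point on the countable set, and put
\[
\bH_j=\lambda\bH_{q_j}+(1-\lambda)\log|A| .
\]
By (R4) with $\theta=k_{q_j}(1-\lambda)/\lambda$, this is an interpolation entropy. It has exponent $t_j=t_{q_j}/\lambda\to t$, and $\bH_j\to\bH$ on the countable set. In each dimension, the functions $e^{t_j\bH_j}$ and $e^{t\bH}$ are concave and uniformly bounded on the open convex set of faithful states. They are therefore locally equicontinuous, and the convergence holds at every faithful state.\qed

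\end{document}
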